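# A Short Proof that Best Response Dynamics Solve Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Kizilkale and Arcak proved that the solution set of a $C^1$ monotone variational inequality on a compact convex set is globally asymptotically stable under the best response dynamics. We give a simpler proof. It applies the definition of monotonicity once, on the segment joining a slightly earlier state to the current best response. It uses no envelope theorem, generalized gradient or Jacobian. Lipschitz continuity of the mapping suffices, and on polytopes continuity does. The same argument gives input-to-state stability.

## I. INTRODUCTION

Variational inequalities give a common description of constrained optima, traffic equilibria and Nash equilibria [1]. The best response dynamics seek a solution by moving toward a feasible point that minimizes the current linear cost. They are the continuous-time form of the Frank–Wolfe method and of fictitious play.

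Their convergence is usually measured by a gap function. Exponential decay of the gap in zero-sum games was shown in [2], [3], with extensions to nonsmooth payoffs in [4] and to socially concave games in [5]. Monotone population games are treated in [6], [7]. Chen, Kizilkale and Arcak [8, Theorem 1] proved global asymptotic stability for every $C^1$ monotone mapping on a compact convex set. Following [6], they differentiate the gap by an envelope theorem and use the Jacobian of the mapping to bound the result. Hough [9] takes this differential inequality from [8] to prove convergence of the Frank–Wolfe iteration. Harks [10] also uses it, again for $C^1$ mappings, and includes a proof in an appendix that we have not seen.

Our main contribution is a proof of the theorem of [8] that never computes the derivative of the gap or of the mapping. The Lyapunov function is the usual one. The algebra in Lemma 1 is also known from the analysis of a Frank–Wolfe step; see the proof of [9, Theorem 13]. There the step aims at the best response to its *starting* point. This leaves an error caused by the change of best response, which [9] controls through strong convexity of the set. We aim at the best response to the *end* point, and that error does not arise.

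Section II fixes the definitions and Section III contains the proof. Section IV extends it to the disturbances considered in [8]. Section V treats an example, and Section VI concludes.

## II. PRELIMINARIES

Throughout, $K\subseteq\mathbb R^n$ is nonempty, compact and convex, and $F:K\to\mathbb R^n$ is continuous.

### A. Variational inequalities

**Definition 1 (Solution set).** $SOL(K,F)$ consists of the points $x\in K$ such that $(y-x)^TF(x)\ge0$ for all $y\in K$. We write $d(x)$ for the distance from $x$ to this set.

**Definition 2 (Monotonicity).** $F$ is *monotone* if
$$(x-z)^T(F(x)-F(z))\ge c\|x-z\|^2\qquad\text{for all }x,z\in K$$
holds with $c=0$. It is *strongly monotone* if this holds with some $c>0$.

**Definition 3 (Gap function).** For $x,y\in K$, let
$$g(x,y)=(x-y)^TF(x),\qquad V(x)=\max_{y\in K}g(x,y).$$

The gap $V$ is continuous, and $V(x)\ge g(x,x)=0$. By Definition 1, its zero set is $SOL(K,F)$.

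### B. Best response dynamics

**Definition 4 (Best response dynamics).** Let $\beta(\pi)=\arg\min_{y\in K}y^T\pi$. A *trajectory* is a locally absolutely continuous curve $x:[0,\infty)\to K$ with
$$\dot x(t)\in\beta(F(x(t)))-x(t)\qquad\text{for almost every }t.\tag{1}$$

Thus $y\in K$ belongs to $\beta(F(x))$ exactly when $g(x,y)=V(x)$.

As in [8], existence of trajectories comes from the standard theory. The viability theorem [11, Ch. 4] concerns a bounded set-valued map $\Phi$ on $K$ with closed graph and nonempty convex values. If each $\Phi(x)$ meets the tangent cone to $K$ at $x$, then $\dot x\in\Phi(x)$ has a solution $[0,\infty)\to K$ from every point of $K$. The map $\Phi(x)=\beta(F(x))-x\subseteq K-x$ satisfies these conditions.

**Definition 5 (Global asymptotic stability).** $SOL(K,F)$ is *globally asymptotically stable* if it is nonempty and:

- for each $r>0$ there is $\delta>0$ such that every trajectory with $d(x(0))<\delta$ satisfies $d(x(t))<r$ for all $t\ge0$;
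- every trajectory satisfies $d(x(t))\to0$.

## III. BEST RESPONSE DYNAMICS FOR VARIATIONAL INEQUALITIES

Monotonicity enters only through the following inequality.

**Lemma 1.** *Let $F$ be monotone, $z,y\in K$ and $0<h\le1$. Then*
$$g\big((1-h)z+hy,\;y\big)\le(1-h)V(z).$$

*Proof.* Put $w=(1-h)z+hy$. Since $z-w=h(z-y)$, monotonicity gives
$$(z-y)^TF(w)\le(z-y)^TF(z)\le V(z).$$
Multiply by $1-h$ and use $(1-h)(z-y)=w-y$. ∎

A $C^1$ mapping on a compact convex set is Lipschitz, so the next theorem contains [8, Theorem 1].

**Theorem 1.** *Let $F$ be monotone and Lipschitz. Then every trajectory of (1) satisfies*
$$V(x(t))\le e^{-t}V(x(0))\qquad\text{for all }t\ge0,\tag{2}$$
*and $SOL(K,F)$ is globally asymptotically stable.*

*Proof.* The function $g$ is Lipschitz on $K\times K$, being an inner product of bounded Lipschitz maps. Hence its maximum $V$ is Lipschitz. Since $\dot x$ is bounded, $v(t)=V(x(t))$ is Lipschitz too.

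At almost every $t>0$, both $x$ and $v$ are differentiable and (1) holds. Fix such a $t$. Then $y=x(t)+\dot x(t)$ belongs to $\beta(F(x(t)))$. As $h\downarrow0$, the expansion $x(t-h)=x(t)-h\dot x(t)+o(h)$ gives
$$w_h:=(1-h)\,x(t-h)+hy=x(t)+o(h).$$
The point $w_h$ lies in $K$. By the Lipschitz continuity of $g$ and Lemma 1,
$$v(t)=g(x(t),y)=g(w_h,y)+o(h)\le(1-h)\,v(t-h)+o(h).\tag{3}$$
Subtract $v(t-h)$, divide by $h$ and let $h\downarrow0$ to get $\dot v(t)\le-v(t)$. The locally Lipschitz function $e^tv(t)$ is therefore nonincreasing, which proves (2).

Stability follows from (2) and the continuity of $V$. By (2), the minimum of $V$ on $K$ is zero, so $SOL(K,F)$ is nonempty. Given $r>0$, compactness provides $\eta>0$ such that $V(x)<\eta$ implies $d(x)<r$. The set $\{V<\eta\}$ is a neighborhood in $K$ of the compact set $SOL(K,F)$. By (2), every trajectory enters this neighborhood and none leaves it. This gives both conditions of Definition 5. ∎

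**Remark 1.** The proof in [8] rests on the identity $\dot v=-v-\dot x^TDF(x)\dot x$. That route requires differentiating a maximum, applying the chain rule to $F(x(t))$, and converting monotonicity to its infinitesimal form. The first step can be made elementary by proving the envelope formula directly, but all three steps remain. Line (3) replaces them.

On a polytope, such as the simplex of a population game, the argument has no error term and needs no differentiation.

**Theorem 2.** *If $K$ is a polytope, the conclusions of Theorem 1 hold for every continuous monotone $F$.*

*Proof.* Fix $t>0$. The set $\beta(\pi)$ is the convex hull of the vertices that are optimal for $\pi$, and a vertex that is not optimal stays so under small changes of $\pi$. Hence, for $s<t$ close to $t$, the point $y(\tau)=x(\tau)+\dot x(\tau)$ lies in the compact convex set $\beta(F(x(t)))$ for almost every $\tau\in[s,t]$.

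Put $h=1-e^{s-t}$. Integrating (1) gives
$$x(t)=(1-h)x(s)+h\bar y,\qquad \bar y=\frac1h\int_s^te^{\tau-t}y(\tau)\,d\tau\in\beta(F(x(t))).$$
By Lemma 1, $V(x(t))=g(x(t),\bar y)\le e^{s-t}V(x(s))$.

So the continuous function $u(t)=e^tV(x(t))$ satisfies $u(t)\le u(s)$ whenever $t>0$ and $s$ is slightly smaller than $t$. Its earliest maximizer on any interval $[0,T]$ must therefore be $0$. This proves (2), and the last paragraph of the proof of Theorem 1 applies unchanged. ∎

## IV. ROBUSTNESS ANALYSIS

Following [8], add a cost disturbance $\Delta$ and a dynamics disturbance $\varepsilon$:
$$\dot x(t)\in\beta\big(F(x(t))+\Delta(t)\big)-x(t)+\varepsilon(t).\tag{4}$$
We assume that $\varepsilon$ is bounded and measurable, and that $\Delta$ is bounded and Lipschitz. We consider solutions that remain in $K$, which is the admissibility condition of [8].

For Lipschitz $F$, let $C>0$ be a Lipschitz constant of $g$. Let $D>0$ bound the diameter of $K$, and set
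$$\rho(t)=\big(C+\|\Delta(t)\|\big)\|\varepsilon(t)\|+D\|\dot\Delta(t)\|.$$

**Theorem 3.** *Let $F$ be monotone and Lipschitz. Every solution of (4) in $K$ satisfies*
$$V(x(t))\le e^{-t}\big(V(x(0))+D\|\Delta(0)\|\big)+D\|\Delta(t)\|+\int_0^te^{s-t}\rho(s)\,ds.\tag{5}$$
*In particular, $d(x(t))\to0$ if $\varepsilon$, $\Delta$ and $\dot\Delta$ tend to zero.*

*If $F$ is strongly monotone, then $SOL(K,F)$ is a single point $x^*$. With $a=\max\{\|\varepsilon\|_\infty,\|\Delta\|_\infty\}$,*
$$\|x(t)-x^*\|\le\sqrt{\frac{Ce^{-t}\|x(0)-x^*\|}{c}}+\sqrt{\frac{(C+2D+a)\,a}{c}}+\sqrt{\frac{D\|\dot\Delta\|_\infty}{c}}.\tag{6}$$

*Proof.* Let $g_t$ and $V_t$ be the functions of Definition 3 for the monotone mapping $F+\Delta(t)$. Each $g_t(\cdot,y)$ has Lipschitz constant $C+\|\Delta(t)\|$, and on $K$
$$|V_t-V_s|\le D\|\Delta(t)-\Delta(s)\|,\qquad |V_t-V|\le D\|\Delta(t)\|.\tag{7}$$
Hence $v(t)=V_t(x(t))$ is Lipschitz.

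Fix $t>0$ at which $x$, $v$ and $\Delta$ are differentiable and (4) holds. The best response is now $y=x(t)+\dot x(t)-\varepsilon(t)$, so
$$w_h:=(1-h)\,x(t-h)+hy=x(t)-h\varepsilon(t)+o(h).$$
Lemma 1 for $F+\Delta(t)$, followed by the first bound in (7), gives
$$\begin{aligned}
v(t)=g_t(x(t),y)&\le(1-h)V_t(x(t-h))+h\big(C+\|\Delta(t)\|\big)\|\varepsilon(t)\|+o(h)\\
&\le(1-h)\,v(t-h)+h\rho(t)+o(h).
\end{aligned}$$
Thus $\dot v\le-v+\rho$ almost everywhere. Integrating and using the second bound in (7) proves (5). If $\varepsilon$, $\Delta$ and $\dot\Delta$ tend to zero, so does the right side of (5), and $d(x(t))\to0$ by compactness.

Now let $F$ be strongly monotone, and take $x^*\in SOL(K,F)$, which exists by Theorem 1. Since $(x-x^*)^TF(x^*)\ge0$ and $V(x^*)=0$,
$$c\|x-x^*\|^2\le(x-x^*)^TF(x)\le V(x)\le C\|x-x^*\|\qquad\text{for all }x\in K.$$
So $x^*$ is the only zero of $V$. Inserting these bounds in (5) and taking square roots gives (6). ∎

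Inequality (6) is the input-to-state stability estimate of [8, Theorem 2], with explicit comparison functions.

## V. APPLICATIONS

### A. Exact rate in a traffic network

The three-route network in [8] has $K$ equal to the probability simplex, or to a polytope inside it, and
$$F(x)=Ax,\qquad A=\begin{bmatrix}2&3&1\\1&2&3\\3&1&2\end{bmatrix}.$$
All entries of $A+A^T$ are equal, so $(x-z)^TA(x-z)=0$ for $x,z\in K$. The computation in Lemma 1 then gives the identity $g((1-h)z+hy,y)=(1-h)g(z,y)$.

Apply it with $z=x(t)$ and $y=x(t)+\dot x(t)$, for which $(1-h)z+hy=x(t+h)+o(h)$. With $v(t)=V(x(t))$, we obtain $v(t+h)\ge(1-h)v(t)+o(h)$, so $\dot v\ge-v$ almost everywhere. Hence (2) is an equality along every trajectory, and its rate cannot be improved.

### B. Nonsmooth delays

Add to route $i$ a continuous nondecreasing delay $\phi_i(x_i)$, such as $\sqrt{x_i}$ or an overflow penalty $\max\{0,x_i-\kappa_i\}$. The mapping remains monotone but need not be $C^1$. Theorem 2 still gives (2) and global asymptotic stability.

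## VI. CONCLUSIONS AND FUTURE WORK

To first order, the present state lies on the segment from a recent state to the present best response. Monotonicity along that segment gives exponential decay of the gap, and with it the stability and input-to-state stability theorems of [8]. We do not know whether continuity of $F$ suffices for (2) on every compact convex set, as it does on polytopes.
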